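# A SHORT PROOF OF THE $n-m+2$ ITERATION BOUND FOR CONSTRAINT PRECONDITIONED CONJUGATE GRADIENTS WITHOUT BREAKDOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric KKT system with $n$ variables and $m$ linearly independent constraints is solved by the conjugate gradient method, with a nonsingular symmetric preconditioner that retains the constraint blocks. Lukšan and Vlček proved, for a preconditioner with a positive definite diagonal leading block, that at most $n-m+2$ iterations are needed in exact arithmetic unless the method breaks down. In Section 2 we prove this bound, without the restriction on the leading block, by writing down a subspace of dimension at most $n-m+2$ that contains every residual. No eigenvalues, matrix polynomials or changes of basis are used. Section 3 gives short proofs of their two accompanying theorems, for a positive definite leading block in the preconditioner, and corrects the norm in one estimate.

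**Keywords.** Equality constraints, KKT systems, indefinite preconditioners, constraint preconditioners, conjugate gradient method, finite termination, invariant subspaces.

## 1. Introduction

Suppose that a function of $n$ variables is to be minimized subject to $m\le n$ equality constraints. Each step of the Newton method leads to a linear system

$$Ky+z=0,\qquad K=\begin{bmatrix}B&A\\A^T&0\end{bmatrix},\quad y=\begin{bmatrix}d\\v\end{bmatrix},\quad z=\begin{bmatrix}b\\c\end{bmatrix},\tag{1}$$

where $B\in R^{n\times n}$ is symmetric, possibly indefinite, and $A\in R^{n\times m}$ has rank $m$. We study the conjugate gradient (CG) method for (1) with the preconditioner

$$C=\begin{bmatrix}D&A\\A^T&0\end{bmatrix},\tag{2}$$

where $D$ is symmetric and $C$ is nonsingular. Nonsingularity is automatic when $D$ is positive definite. Indeed, $Dx+Aw=0$ and $A^Tx=0$ give $x^TDx=0$, hence $x=0$ and $w=0$.

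A preconditioner of this form was used in [1]. Lukšan and Vlček [7] based a truncated Newton method on it, taking $D$ diagonal and positive definite (their preconditioner $C_4$ with a complete Choleski decomposition). Their central result, Theorem 9 of [7], states that the CG method either breaks down or solves (1) within $n-m+2$ iterations, although the system has order $n+m$.

Both earlier proofs known to us obtain the number $n-m+2$ from the spectral structure of the preconditioned matrix. The proof in [7] computes $KC^{-1}$ from the block inverse of $C$, determines its eigenvalues and unit eigenvectors, and follows the powers of $KC^{-1}$ in an adapted basis. Keller, Gould and Wathen [5] use an orthogonal factorization of $A$ to reach a $3\times3$ block triangular form. They then check that a factor of degree $n-m+2$ of the characteristic polynomial annihilates this form. Their results were refined and extended by Loghin [6].

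The purpose of this contribution is to show that no spectral information is required. Three observations suffice:

- The vectors $Kp$ and $Cp$ have the same lower block. Therefore the lower blocks of all residuals stay on one line.
- The upper block $x$ of each search direction is then mapped by $A^T$ into that line. This confines $x$ to a space of dimension at most $n-m+1$.
- The difference $Kp-Cp$ depends only on $x$. Hence just one more dimension, for the initial residual, is needed to hold all residuals.

The first observation is visible in [7, formula (31)], and its special case with a zero lower block underlies [2], [8] and [7, Theorem 10]. The last one adapts the familiar argument that a rank $k$ perturbation of the identity has Krylov spaces of dimension at most $k+1$, which by itself would give only $n+1$ here. Our contribution is to combine them in the explicit subspace (8) below, which we have not seen elsewhere.

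Section 2 contains the complete proof of the bound (Theorem 1), including the classical orthogonality of the residuals. It relies on no cited result. Section 3, which is not needed for Theorem 1, treats Theorems 8 and 10 of [7]. The Appendix shows that the estimate in the latter theorem cannot hold in the norm in which it is printed.

Arithmetic is exact throughout. We write $(x,w)$ for the column vector with upper block $x\in R^n$ and lower block $w\in R^m$, and $\|x\|_M=(x^TMx)^{1/2}$ for positive definite $M$.

## 2. Finite termination

The method is the CG iteration of [7, Algorithm 1], with an arbitrary starting point.

**Algorithm 1.** Preconditioned CG method.

**Step 1:** Initiation. Choose $y_0$, and set $s_0:=Ky_0+z$ and $j:=0$.

**Step 2:** Direction. If $s_j=0$, then stop. Otherwise compute

$$\beta_j:=s_j^TC^{-1}s_j,\qquad p_j:=-C^{-1}s_j+(\beta_j/\beta_{j-1})p_{j-1},\tag{3}$$

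where the last term is omitted for $j=0$. If $\beta_j=0$ or $p_j^TKp_j=0$, then stop with a *breakdown*.

**Step 3:** Update. Compute

$$\gamma_j:=\beta_j/p_j^TKp_j,\qquad y_{j+1}:=y_j+\gamma_jp_j,\qquad s_{j+1}:=s_j+\gamma_jKp_j,\tag{4}$$

increase $j$ by one and go to Step 2.

Clearly $s_j=Ky_j+z$. We write $y_j=(d_j,v_j)$ and $s_j=(h_j,r_j)$.

The following lemma goes back to Hestenes and Stiefel [3] and is common to all proofs of CG termination. We include the usual induction to make plain that it needs only the symmetry of $K$ and $C$.

**Lemma 1.** *If Algorithm 1 completes $k$ iterations, then*

$$s_i^TC^{-1}s_j=0,\qquad 0\le i<j\le k.\tag{5}$$

**Proof.** Together with (5), we prove by induction on $j$ that

$$p_i^Ts_j=0,\qquad p_i^TKp_j=0,\qquad 0\le i<j<k.\tag{6}$$

There is nothing to prove for $j=0$. Let (6) hold for some $j<k$. Then $p_j^Ts_j=-\beta_j$ by (3), so (4) gives $p_i^Ts_{j+1}=0$ for all $i\le j$. Since $C^{-1}s_i$ is a combination of $p_0,\dots,p_i$, we obtain (5) for $j+1$. If $j+1<k$, then (3)-(4) give

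$$p_i^TKp_{j+1}=-\frac{1}{\gamma_i}(s_{i+1}-s_i)^TC^{-1}s_{j+1}+\frac{\beta_{j+1}}{\beta_j}\,p_i^TKp_j.$$

For $i<j$ both terms vanish. For $i=j$ they equal $-\beta_{j+1}/\gamma_j$ and $\beta_{j+1}/\gamma_j$. □

**Theorem 1.** *Let $B$ and $D$ be symmetric, let $A$ have rank $m$ and let $C$ be nonsingular. If Algorithm 1 does not break down in its first $n-m+2$ iterations, then $Ky_k+z=0$ for some $k\le n-m+2$.*

**Proof.** (a) Define

$$\mathcal X=\{x\in R^n: A^Tx\in\operatorname{span}\{r_0\}\},\tag{7}$$

$$\mathcal V=\operatorname{span}\{s_0\}+\{((B-D)x,\,0):x\in\mathcal X\}.\tag{8}$$

The null space of $A^T$ has dimension $n-m$, so $\dim\mathcal X\le n-m+1$ and $\dim\mathcal V\le n-m+2$.

Let $p=(x,w)$ satisfy $Cp\in\mathcal V$. The lower block of $Cp$ is $A^Tx$, and by (8) it is a multiple of $r_0$. Thus $x\in\mathcal X$ and

$$Kp=Cp+((B-D)x,\,0)\in\mathcal V.\tag{9}$$

Since $s_0\in\mathcal V$, the recurrences $Cp_j=-s_j+(\beta_j/\beta_{j-1})Cp_{j-1}$ and $s_{j+1}=s_j+\gamma_jKp_j$ now show by induction that all the vectors $Cp_j$ and $s_j$ lie in $\mathcal V$.

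(b) Let $k=\dim\mathcal V$. If the solution has not been found earlier, then $k$ iterations are completed, and the $k+1$ vectors $s_0,\dots,s_k\in\mathcal V$ satisfy a nontrivial relation $\sum_j\alpha_js_j=0$. For $i<k$, multiplication by $s_i^TC^{-1}$ and (5) give $\alpha_i\beta_i=0$, hence $\alpha_i=0$. Therefore $\alpha_k\ne0$ and $s_k=0$. □

Theorem 9 of [7] is the case in which $D$ is diagonal and positive definite, $K$ is nonsingular and $y_0=0$. The algorithm of [7] also forms a smoothed residual, namely the shortest vector on the line through $s_j$ and the preceding smoothed residual. This vector vanishes no later than $s_j$, so the bound applies to the smoothed method too.

Notice that (9) says that $\mathcal V$ is invariant under $KC^{-1}$. Part (a) alone therefore shows that the Krylov space generated by $KC^{-1}$ and any vector $s_0$ has dimension at most $n-m+2$, as in [5] and [7]. This part does not use the symmetry of $B$ or $D$. If $r_0=0$, then $\dim\mathcal X=n-m$, and both bounds drop to $n-m+1$.

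## 3. Eigenvalues and the case $c=0$

In this section $D$ is positive definite and $m<n$. Let the columns of $Z$ be a basis of the null space of $A^T$, and put

$$\hat B=Z^TBZ,\qquad \hat D=Z^TDZ,\qquad H=\hat B\hat D^{-1},\qquad J=\begin{bmatrix}I\\0\end{bmatrix}\in R^{(n+m)\times n}.$$

If $C(x,w)=(h,0)$, then the lower equation gives $x=Zu$ for some $u$, and the upper equation multiplied by $Z^T$ gives $\hat Du=Z^Th$. This proves the well-known formula (cf. [2])

$$J^TC^{-1}J=Z\hat D^{-1}Z^T.\tag{10}$$

The next theorem is Theorem 8 of [7] (see also [5]).

**Theorem 2.** *Let $D$ be positive definite. The eigenvalues of $KC^{-1}$, with algebraic multiplicities, are those of $H$ together with $2m$ unit eigenvalues. If $B-D$ is nonsingular, then the eigenspace of the unit eigenvalue has dimension $m$. If $\hat B$ is positive definite, then all eigenvalues are positive. If, in addition, $u^T\hat Bu=u^T\hat Du$ for some $u\ne0$, then they all lie between the extreme eigenvalues of $H$.*

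**Proof.** Whenever $PQ$ and $QP$ are both defined, they have the same nonzero eigenvalues with the same algebraic multiplicities [4, Theorem 1.3.22]. Applying this twice and using (10), we see that

$$KC^{-1}-I=J(B-D)J^TC^{-1},\qquad (B-D)Z\hat D^{-1}Z^T,\qquad (\hat B-\hat D)\hat D^{-1}=H-I$$

share their nonzero eigenvalues. The orders of the first and the last matrix differ by $2m$, which proves the first assertion.

The unit eigenspace is the image under $C$ of $\ker(K-C)=\ker(B-D)\times R^m$, which proves the second. The last two assertions hold because the eigenvalues of $H$ are real and their extremes are those of the quotient $u^T\hat Bu/u^T\hat Du$. □

For $c=0$ the method reduces to the CG method on the null space of $A^T$. This reduction is due to [7, Theorem 10] and is developed in [2] and [8]. Formula (10) shortens its verification. Note that $K$ is nonsingular when $\hat B$ is positive definite, by the argument given after (2).

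**Theorem 3.** *Let $D$ and $\hat B$ be positive definite, let $c=0$ and $y_0=0$, and let $(d^\star,v^\star)$ solve (1). Then Algorithm 1 reaches $d_k=d^\star$ for some $k\le n-m$, with no earlier breakdown, and*

$$\|d_j-d^\star\|_D\le2\sqrt\kappa\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|d_0-d^\star\|_D,\qquad 1\le j\le k,\tag{11}$$

*where $\kappa=\lambda_{\max}(H)/\lambda_{\min}(H)$.*

**Proof.** (a) Since $r_0=0$, every vector of $\mathcal V$ has a zero lower block. Part (a) of the proof of Theorem 1 gives $s_j=(h_j,0)$ and $p_j=(Z\hat p_j,w_j)$ for some $\hat p_j$ and $w_j$. Hence $d_j=Z\hat d_j$ with $\hat d_{j+1}=\hat d_j+\gamma_j\hat p_j$. Put $\hat s_j=Z^Th_j$. From (10) and $Kp_j=(BZ\hat p_j+Aw_j,\,0)$ we obtain

$$\beta_j=\hat s_j^T\hat D^{-1}\hat s_j,\qquad \hat p_j=-\hat D^{-1}\hat s_j+(\beta_j/\beta_{j-1})\hat p_{j-1},$$

$$p_j^TKp_j=\hat p_j^T\hat B\hat p_j,\qquad \hat s_{j+1}=\hat s_j+\gamma_j\hat B\hat p_j.$$

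These are the CG recurrences for $\hat B\hat d+Z^Tb=0$ with the preconditioner $\hat D$. The solution $\hat d^\star$ of this system satisfies $d^\star=Z\hat d^\star$.

(b) With a positive definite matrix and preconditioner of order $n-m$, the CG method reaches the solution without breakdown in at most $n-m$ iterations. Its errors $e_j=\hat d_j-\hat d^\star$ satisfy

$$\|e_j\|_{\hat B}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|e_0\|_{\hat B}$$

(see [9, Sections 6.7, 6.11 and 9.2]). Now (11) follows from $\|Ze\|_D=\|e\|_{\hat D}$ and $\lambda_{\min}(H)\|e\|_{\hat D}^2\le\|e\|_{\hat B}^2\le\lambda_{\max}(H)\|e\|_{\hat D}^2$. □

Estimate (11) differs from formula (33) of [7], which is printed with the Euclidean norm and with $1-\sqrt\kappa$ in the numerator. The sign is evidently a misprint. The change of norm is necessary, as the Appendix shows. Neither point affects Theorem 1.

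## Appendix

We show that (11) fails in the Euclidean norm. Let $n=4$, $m=1$, $A=[0,0,0,1]^T$, and let $Z$ consist of the first three coordinate vectors. For $0<\varepsilon<1$ put

$$S=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix},\quad \Lambda=\operatorname{diag}(1,\varepsilon,\varepsilon^2),\quad B=\begin{bmatrix}\Lambda S\Lambda&0\\0&1\end{bmatrix},\quad D=\begin{bmatrix}\Lambda^2&0\\0&1\end{bmatrix}.$$

Take $c=0$ and $b=-Bd^\star$ with $d^\star=[1,0,0,0]^T$.

The vectors $f_j=\Lambda(\hat d_j-\hat d^\star)$ are the errors of the unpreconditioned CG method for the matrix $S$ with $f_0=[-1,0,0]^T$, so they do not depend on $\varepsilon$. Since $f_0$ is not an eigenvector of $S$, a second iteration is performed, and $f_2=\varphi(S)f_0$ for a polynomial $\varphi$ of degree exactly two. The third component of $f_2$ is therefore nonzero. Thus the Euclidean norm of $d_2-d^\star$ is at least a positive constant times $\varepsilon^{-2}$, while that of $d_0-d^\star$ equals one.

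On the other hand, $H=\Lambda S\Lambda^{-1}$, so $\kappa$ does not depend on $\varepsilon$, and the Euclidean estimate fails for small $\varepsilon$. It also fails if $\kappa$ is read as the product of the spectral norms of $H$ and $H^{-1}$, since then $\sqrt\kappa=O(\varepsilon^{-3/2})$.
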